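# Identification and Estimation of the Activity of Skewed Jumps for Time-changed Lévy Processes with a Brownian Component

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the process $Y_s=X_{\mathcal T(s)}$, where $X$ is a one-dimensional Lévy process with a Brownian component and finite mean, and $\mathcal T$ is an unknown independent time change. The Lévy triplet cannot be recovered in this model. We show that the Blumenthal–Getoor index $\gamma$ nearly always can, within the class of processes whose small jumps are stable-like and skewed ($1<\gamma<2$, or $0<\gamma<1$ with a smooth tempered Lévy density). Whatever the non-zero time change, at most two values of $\gamma$ are compatible with the law of one increment. Two values require a resonance: the Laplace exponent of one of the time changes must grow like a power, with a coefficient in an explicit arithmetic progression. An example shows that resonance does occur. The proofs rest on an Abelian theorem for the argument of the characteristic function, which needs no regularity of the time change.

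We also construct estimators from low-frequency data. Suppose that the time change is mixing, has finite mean and a zero-free Laplace transform, and that its Laplace exponent is regularly varying with positive index. Then, on a class with $\gamma>1$ and a second-order bound on the Lévy measure, one of the estimators attains the minimax rate of the problem in which the time change is observed.

## 1. Introduction

A time-changed Lévy process $Y_s=X_{\mathcal T(s)}$ separates two features of a price: the Lévy process $X$ describes the shocks, and the clock $\mathcal T$ describes how fast they arrive [10]. In the low-frequency setting one sees $Y_0,Y_\Delta,\dots,Y_{n\Delta}$ for a fixed $\Delta>0$, and neither ingredient is observed. We are interested in the Blumenthal–Getoor index of the Lévy measure $\nu$ of $X$,
$$\gamma=\inf\Big\{r>0:\int_{|x|\le1}|x|^r\nu(dx)<\infty\Big\}.$$

Panov [15] estimates $\gamma$ when $X$ has a Brownian component and $\mathcal T(\Delta)$ has a density $x^{\alpha-1}f(x)$ with smooth $f$. Belomestny and Panov [4] obtain minimax rates when the Laplace transform of $\mathcal T(\Delta)$ has a prescribed asymptotic form. Both papers work with the modulus of the characteristic function, and both restrict the clock.

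Some restriction is needed, because jumps can be moved from the process into the clock. If $S$ is an independent subordinator, the pairs $(X\circ S,\mathcal T)$ and $(X,S\circ\mathcal T)$ give the same $Y$. When $X$ is a Brownian motion and $S$ is a drift plus a tempered stable subordinator, $X\circ S$ has a Brownian component and symmetric jumps of any prescribed index in $(0,2)$. This kind of ambiguity is pointed out by Belomestny [3, Section 2.3], who overcomes it by using at least two independent components. Belomestny and Trabs [6] assume for their main results that the law of the clock is known.

Here we stay in dimension one, leave the clock unrestricted, and require that $X$ be asymmetric. The information then lies in the argument of the characteristic function. We use neither serial dependence nor exponential moments. For skewed jumps of infinite variation, the only condition on the large jumps is a finite mean.

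Section 2 describes the results, and Section 3 gives the assumptions. Section 4 collects three lemmas. The Abelian theorem and the identification theorem are proved in Section 5. The estimators are defined in Section 6 and analysed in Section 7. Section 8 contains examples, including two models with different indices and identical observations.

## 2. Aims of the research

We pursue three aims. Throughout, $X$ has a Brownian component and finite mean, and is independent of $\mathcal T$.

1. **An Abelian theorem for every clock.** Panov [15, Section 5] notes two drawbacks of his expansion: its main term involves the unknown parameter of the clock, and so does the resulting estimator of $\gamma$. Theorem 5.1 removes the clock from the main term. It expresses the argument of the characteristic function as the derivative of the log-modulus times a function $\rho$ of $X$ alone. The relation holds up to an explicit error, whenever that error is small, and up to a multiple of $2\pi$ that counts zeros of the Laplace transform of the clock. A companion formula covers large errors.

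   For a Brownian motion with drift, $\rho$ is constant. That this constant can be estimated without knowing the mixing law is shown in [5]. For exponents that extend analytically, $\rho$ is a first-order description of the curve on which the exponent is real, the "spine" of Kwaśnicki [12].

2. **Identification.** We show that the exponent governing $\rho$ at infinity takes at most two values among all asymmetric models, in the sense of (AS) below, with a given law of $Y_\Delta$. It is unique unless the clock is resonant (Theorem 5.2 and Corollary 5.3). This exponent equals $\gamma$ for skewed small jumps. It equals $\gamma-1$ for a CGMY process with diffusion and $\gamma>1$, apart from one value of the drift. Theorem 8.1 shows that "two" cannot be replaced by "one".

3. **Estimation.** For Lévy processes, spectral estimation of $\gamma$ from low-frequency data goes back to Belomestny [2]; for high-frequency data, see Aït-Sahalia and Jacod [1]. We give two estimators that use no information about the clock. Both are analysed for mixing clocks with finite mean and characteristic functions without real zeros. The first is consistent for skewed jumps with $\gamma>1$ whenever the Laplace exponent of the clock has a non-critical order of growth (Theorem 7.2). The second needs a more regular clock and has explicit rates (Theorem 7.3), which are minimax in the setting of Theorem 7.4.

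## 3. Set-up

### 3.1. Lévy process $X$

We always assume the following.

**(AX)** The Gaussian coefficient $\sigma$ is positive and $\mathbb E|X_1|<\infty$.

Then $\mathbb Ee^{iuX_t}=e^{-t\Psi(u)}$, where
$$\Psi(u)=-iu\,\mathbb EX_1+\frac{\sigma^2u^2}{2}+\int(1-e^{iux}+iux)\,\nu(dx)=:A(u)+iB(u)$$
with real $A$ and $B$. By dominated convergence, $\Psi$ is continuously differentiable and
$$\Psi'(u)=\sigma^2u+o(u)\quad(u\to\infty),\qquad \sup_{|u-v|\le1}|\Psi'(u)-\Psi'(v)|<\infty.\tag{1}$$
For large $u$ put
$$\rho(u)=B(u)/A'(u).$$
Our asymmetry assumption reads as follows.

**(AS)** For some $\beta\in(0,1)\cup(1,2)$, $\lambda\ne0$ and $\bar\rho\in\mathbb R$,
$$\rho(u)=\bar\rho+\lambda u^{\beta-1}(1+o(1)),\qquad u\to\infty.$$
If $\beta<1$, then in addition $\mathbb EX_1^2<\infty$ and $\rho'(u)=O(u^{\beta-2})$.

We call $\beta$ the *skew index*. To relate it to $\gamma$, write $\nu_+(x)=\nu((x,\infty))$ and $\nu_-(x)=\nu((-\infty,-x))$, and consider three families of processes satisfying (AX).

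**(F1)** $1<\gamma<2$, and $x^\gamma\nu_\pm(x)\to c_\pm\in[0,\infty)$ as $x\downarrow0$, with $c_+\ne c_-$.

**(F2)** $0<\gamma<1$, and $\nu$ has density $x^{-1-\gamma}g_\pm(x)$ at $\pm x$, $x>0$. The functions $g_\pm$ are smooth on $[0,\infty)$, decrease rapidly together with their derivatives, and satisfy $g_+(0)\ne g_-(0)$.

**(F3)** (CGMY with diffusion.) $1<\gamma<2$, and for some $c,a_+,a_->0$,
$$\Psi(u)=\frac{\sigma^2u^2}2-i\mu u-c\,\Gamma(-\gamma)\big[(a_+-iu)^\gamma-a_+^\gamma+(a_-+iu)^\gamma-a_-^\gamma\big],$$
where $\mu\neq\sigma^2\theta$ and $\theta=(a_--a_+)/2$.

**Proposition 3.1.** *Condition (AS) holds with $\beta=\gamma$ in (F1) and (F2), and with $\beta=\gamma-1$ in (F3).*

*Proof.* In (F1), Fubini's theorem and dominated convergence give
$$B(u)=-u\,\mathbb EX_1+u\int_0^\infty(1-\cos ux)(\nu_+-\nu_-)(x)\,dx\sim(c_+-c_-)\,u^\gamma\int_0^\infty\frac{1-\cos y}{y^\gamma}\,dy,\tag{2}$$
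and the claim follows from (1).

In (F2), write $\Psi=\sigma^2u^2/2-i\mu u+\Psi_J$ with $\Psi_J(u)=\int(1-e^{iux})\nu(dx)$. Erdélyi's lemma [11] states that, for $s>0$ and $g$ as in (F2),
$$\int_0^\infty x^{s-1}g(x)e^{iux}dx=g(0)\Gamma(s)e^{i\pi s/2}u^{-s}+O(u^{-s-1}).$$
Applied to $\Psi_J'$ and $\Psi_J''$, it gives $\Psi_J^{(j)}=O(u^{\gamma-j})$ for $j=0,1,2$, and $\operatorname{Im}\Psi_J\sim c'u^\gamma$ with $c'\ne0$. Now use $\rho=(-\mu+\operatorname{Im}\Psi_J/u)/(\sigma^2+\operatorname{Re}\Psi_J'/u)$.

In (F3), put $D=-2c\gamma\Gamma(-\gamma)\cos(\pi\gamma/2)>0$. The binomial series gives the differentiable expansions
$$A'=\sigma^2u+Du^{\gamma-1}+O(u^{\gamma-2}),\qquad B=-\mu u-\theta Du^{\gamma-1}+O(u^{\gamma-2}).$$
Hence (AS) holds with $\beta=\gamma-1$ and $\lambda=D\sigma^{-4}(\mu-\sigma^2\theta)$. ∎

The excluded drift in (F3) is a real exception. For $\mu=\sigma^2\theta$, the process is a subordinated Brownian motion with drift [14], so its jumps can be moved into the clock.

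Note also that the triplet is not identifiable within (F1). If $S_t$ is $t$ plus a Poisson process, then $X\circ S$ belongs to (F1) whenever $X$ does.

### 3.2. Time change

Let $\mathcal T$ be non-decreasing with $\mathcal T(0)=0$, and put $\tau=\mathcal T(\Delta)$.

**(A1T)** $\mathcal T$ has stationary increments and is independent of $X$, and $\tau>0$ almost surely.

The results of Section 5 involve only the law of $\tau$. For them, positivity costs no generality as long as $\mathbb P(\tau>0)>0$. Indeed, $\sigma>0$ implies that $\{Y_\Delta=0\}$ and $\{\tau=0\}$ agree almost surely, so one can condition on $Y_\Delta\ne0$ and use the law of $\tau$ given $\tau>0$.

The next assumption is used only for estimation.

**(A2T)** $\mathbb E\tau<\infty$, and the sequence $\mathcal T(k\Delta)-\mathcal T((k-1)\Delta)$ has summable strong mixing coefficients.

Put $L(z)=\mathbb Ee^{-z\tau}$ for $\operatorname{Re}z\ge0$. For $s>0$ put $\ell(s)=-\log L(s)$ and $m(s)=\ell'(s)$. The Laplace exponent $\ell$ is increasing and concave with $\ell(0)=0$. Therefore $m$ is positive and non-increasing, and
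$$s\,m(s)\le\ell(s),\qquad \ell(s)\le\ell(ts)\le t\,\ell(s)\quad(t\ge1).\tag{3}$$
Since $\tau>0$, the function $\ell$ is unbounded. Below, $C$ denotes a constant that may change from line to line.

## 4. Preliminary remarks

The characteristic function of an increment is
$$\phi(u)=\mathbb Ee^{iuY_\Delta}=L(\Psi(u)).$$
Positivity of the law of $\tau$ gives the ridge property familiar from the theory of analytic characteristic functions [13]:
$$|L(a+iy)|\le L(a).\tag{4}$$
We turn this into local control of $L$. For $0<r<a$ define
$$\delta(a,r)=r\big(m(a-r)-m(a+r)\big).$$
This quantity is small on average for every clock, because monotonicity of $m$ gives
$$\int_s^{2s}\delta(a,r)\,da\le2r^2m(s-r),\qquad 0<r<s.\tag{5}$$

**Lemma 4.1.** *Let $0<r<a$, $\delta=\delta(a,r)$ and $G(w)=L(a+w)\,e^{\ell(a)+m(a)w}$.*

*(a) $G$ has at most $\delta/\log2$ zeros in $|w|\le r/2$.*

*(b) If $|y|\le r/4$ and $G\ne0$ on the segment $[0,iy]$, then $\arg G$ changes by at most $12\delta$ along this segment.*

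*(c) If $\delta<\log2$, then $|G'/G|\le16\delta/r$ on $|w|\le r/4$.*

*(d) For every continuous $y:[-r/8,r/8]\to[-r/8,r/8]$ there is an $x$ with $\log|G(x+iy(x))|\ge-7\delta$.*

*Proof.* We have $G(0)=1$. For $|w|\le r$ and $x=\operatorname{Re}w$, inequality (4) gives
$$\log|G(w)|\le\ell(a)+m(a)x-\ell(a+x)\le\delta.$$
Jensen's formula proves (a).

Put $R=r/2$. On $|w|<R$ write $G=\mathcal Be^h$, where $\mathcal B$ is the product of the factors $R(w-w_j)/(R^2-\bar w_jw)$ over the zeros $w_j$ in this disc. By the maximum principle $\operatorname{Re}h\le\delta$, and $\operatorname{Re}h(0)=-\log|\mathcal B(0)|\ge0$. The Borel–Carathéodory inequalities give
$$|h(w)-h(0)|\le2\delta,\qquad|h'(w)|\le16\delta/r\qquad(|w|\le r/4).$$
Along a segment, the argument of each factor of $\mathcal B$ changes by at most $2\pi$. Since $2+2\pi/\log2<12$, we obtain (b). If $\delta<\log2$, there are no factors, which gives (c).

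At $w=x+iy(x)$ each factor has modulus at least $|x-\operatorname{Re}w_j|/r$. The mean of $\log(|x-\operatorname{Re}w_j|/r)$ over $|x|\le r/8$ is at least $-1-\log8$. So the mean of $\log|G(x+iy(x))|$ is at least $-2\delta-(1+\log 8)\delta/\log2\ge-7\delta$. This proves (d). ∎

Put $M(u)=-\log|\phi(u)|$. The next lemma shows that the order of growth of $\ell$ is determined by the law of $Y_\Delta$.

**Lemma 4.2.** *Under (AX) and (A1T), $\min_{U/2\le u\le U}M(u)\asymp\ell(U^2)$ as $U\to\infty$.*

*Proof.* By (4), $M(u)\ge\ell(A(u))$. Together with (1) and (3), this gives the lower bound. For the upper bound take $a=A(3U/4)$ and $r=a/2$, so that $\delta(a,r)\le\ell(a)$. For large $U$, the part of the curve $\Psi(u)$, $u>0$, with $|A(u)-a|\le r/8$ is a graph of height at most $r/8$, and its parameters lie in $[U/2,U]$. Lemma 4.1(d) provides a point on it with
$$M(u)\le\ell(a)+m(a)a/16+7\ell(a)\le9\ell(a).\qquad∎$$

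The last lemma is used only to construct examples. Exponents are written for $u>0$ and extended to $u<0$ by conjugation. Recall that for $1<g<2$, the centred stable process with $\nu_\pm(x)=c_\pm x^{-g}$ has exponent $wu^g$, where
$$w=|\Gamma(1-g)|\big(c_+e^{i\pi(1-g/2)}+c_-e^{-i\pi(1-g/2)}\big).\tag{6}$$
Thus $c_+>c_->0$ corresponds to $0<\arg w<\pi(1-g/2)$.

**Lemma 4.3.** *Let $1<g_1\le g_2<2$. Suppose that $R$ is smooth on $(0,\infty)$ and $|R^{(j)}(u)|\le u^{g_1-j}+u^{g_2-j}$ for $0\le j\le4$. Then $R(u)=\int(1-e^{iux}+iux)f(x)\,dx$ with a real function $f$ satisfying*
$$|f(x)|\le C\big(|x|^{-1-g_1}+|x|^{-1-g_2}\big),$$
*where $C$ depends only on $g_1$ and $g_2$.*

*Proof.* Use a smooth dyadic partition of unity to write $R=\sum_{k\in\mathbb Z}R_k$, with $R_k$ supported where $|u|\asymp2^k$. Then $R_k(u)=-\int e^{iux}f_k(x)dx$ with real $f_k$, and integration by parts gives
$$|f_k(x)|\le C\,2^k(2^{kg_1}+2^{kg_2})(1+2^k|x|)^{-4}.$$
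Since $R_k$ vanishes near zero, $\int f_k=\int xf_k=0$. Hence $R_k(u)=\int(1-e^{iux}+iux)f_k(x)dx$. The sum $\sum_k|f_k|$ obeys the stated bound, so we may sum over $k$ by dominated convergence. ∎

## 5. Asymptotic behavior of the characteristic function

### 5.1. The Abelian theorem

Choose $u_0$ so large that $0<|\Psi'|\le2A'$ on $[u_0,\infty)$. There $\Psi$ traces the graph of a continuously differentiable function, and the zeros of $\phi$ are isolated. Near a zero $v$ we have $\phi(u)=(u-v)^kg(u)$, with $g$ continuous and $g(v)\ne0$.

Let $\Theta$ be a determination of $-\arg\phi$ on $[u_0,\infty)$ that is continuous between zeros and jumps by $+k\pi$ at a zero of order $k$. It is determined by $\phi$ up to an additive constant in $2\pi\mathbb Z$. When $\phi$ has no real zeros, we take the continuous determination on $[0,\infty)$ with $\Theta(0)=0$.

**Theorem 5.1.** *Assume (AX) and (A1T). There is an integer-valued step function $N$ with the following properties.*

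*(a) Let $u\ge u_0$ lie outside a certain locally finite set. Let $r>0$ satisfy $4|B(u)|\le r<A(u)$, and put $\delta=\delta(A(u),r)$. Then*
$$\big|\Theta(u)-2\pi N(u)-m(A(u))B(u)\big|\le12\delta.\tag{7}$$
*If $\delta<\log2$, then also*
$$\big|M'(u)-m(A(u))A'(u)\big|\le16\delta|\Psi'(u)|/r\tag{8}$$
*and*
$$\big|\Theta(u)-2\pi N(u)-\rho(u)M'(u)\big|\le20\delta.\tag{9}$$

*(b) $N$ is non-decreasing on every interval on which $B\ge0$. If $L$ has no zeros in $\operatorname{Re}z>0$, then $N=0$.*

*(c) If $|B|\le CA^p$ for large $u$, where $0\le p<1$, then for large $s$ the total variation of $N$ on $\{u:s\le A(u)\le2s\}$ is at most $Cs^pm(s/2)$.*

*Proof.* Discard those $u$ for which $L$ vanishes on the vertical segment from $A(u)$ to $\Psi(u)$. They form a locally finite set. For the remaining $u$, let $\vartheta(u)$ be minus the change of $\arg L$ along this segment. Since $L(A(u))>0$, the number
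$$N(u)=\frac{\Theta(u)-\vartheta(u)}{2\pi}$$
is an integer.

Apply Lemma 4.1 with $a=A(u)$. Part (b) gives $|\vartheta-m(A)B|\le12\delta$, which is (7). Next,
$$-\phi'/\phi=\big(m(A)-(G'/G)(iB)\big)\Psi',$$
and taking real parts gives (8) by part (c). Multiply (8) by $|\rho|\le r/(4A')$ and combine with (7) to get (9).

For $u<v$, consider the closed contour that runs along the real axis from $A(u)$ to $A(v)$, vertically to $\Psi(v)$, back along the graph to $\Psi(u)$, and vertically to $A(u)$. Indent it above any zeros lying on the graph. This matches our convention for the jumps of $\Theta$. The change of $\arg L$ along the contour is
$$-\vartheta(v)+\Theta(v)-\Theta(u)+\vartheta(u)=2\pi\big(N(v)-N(u)\big).$$
By the argument principle, $N(v)-N(u)$ counts the zeros of $L$ between the real axis and the indented graph. Zeros in the upper half-plane count with sign $+$, and zeros in the lower half-plane with sign $-$. This proves the monotonicity in (b). If $L$ has no zeros, then $\Theta$ and $\vartheta$ both equal $-\operatorname{Im}\log L(\Psi)$ for the branch that is real on $(0,\infty)$, so $N=0$.

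For (c), the relevant zeros lie in $[s,2s]\times[-r/4,r/4]$ with $r=Cs^p$. Cover this rectangle by the discs of radius $r/2$ centred at the points $a_j=s+jr/2$, $j\ge0$. By Lemma 4.1(a) and telescoping, the number of zeros is at most
$$\sum_j\frac{\delta(a_j,r)}{\log2}\le\frac{4r\,m(s-r)}{\log2}.\qquad∎$$

In (9), $\Theta$ and $M'$ are determined by the law of the data, and $\rho$ depends on $X$ alone. Apart from the error term, the clock survives only through the integer $N$.

### 5.2. Identification of the index

We mark the objects belonging to different models by subscripts.

**Theorem 5.2.** *Suppose that two models satisfy (AX), (AS) and (A1T), have the same law of $Y_\Delta$, and have skew indices $\beta_1>\beta_2$. Write*
$$\rho_1(u)-\rho_2(u)\sim d\,u^{b-1},\qquad d\ne0.$$
*Thus $b=\beta_1$, except that $b=1$ when $\beta_1<1$ and $\bar\rho_1\ne\bar\rho_2$. Then there is an integer $k\ge1$ such that*
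$$\ell_1\Big(\frac{\sigma_1^2u^2}{2}\Big)\sim\frac{2\pi k}{|d|\,(2-b)}\,u^{2-b},\qquad u\to\infty.\tag{10}$$
*Moreover, at least one of $L_1,L_2$ has a zero in $\operatorname{Re}z>0$.*

We refer to (10) as a *resonance*.

*Proof.* Changing the sign of both processes if necessary, we assume $d>0$. Write $\ell=\ell_1$. By Lemma 4.2, $\ell_2\asymp\ell$. We use the same $u_0$ and the same $\Theta$ for both models.

**Case 1: $\beta_1>1$.** Put $p=\beta_1/2$ and $p'=\max(\beta_2,1)/2<p$. We use $a=A_1(u)$ as the variable. Then $A_2\asymp a$, $|B_2|\le Ca^{p'}$ and
$$B_1\sim ca^p,\qquad c=d\sigma_1^2(2/\sigma_1^2)^p.$$
Define
$$F(a)=1+\int_1^a\ell(s)s^{p'-2}ds.$$
By (3), $F(2a)\le CF(a)$ and $a^{p'-1}\ell(a)\le CF(a)$ for large $a$.

Apply (7) to the second model with $r=Ca^{p'}$, using $\delta_2(A_2,r)\le r\,m_2(A_2/2)$. Also sum the bound of Theorem 5.1(c) over dyadic intervals. With (3), we get
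$$|\Theta-2\pi N_2|\le Ca^{p'-1}\ell(a),\qquad|N_2|\le CF(a).\tag{11}$$
In particular, $|\Theta|\le CF(a)$. For the first model, apply (7) with $r=Cs^p$ for $a\in[s,2s]$. By (5) and (3),
$$\int_s^{2s}\big|\Theta-2\pi N_1-m_1(a)B_1\big|\,da\le Cs^{2p-1}\ell(s).\tag{12}$$

Since $B_1$ is eventually positive, $N_1$ is eventually non-decreasing, and hence bounded below. So (12) gives
$$\int_s^{2s}m_1(a)B_1\,da\le CsF(s)+Cs^{2p-1}\ell(s),$$
and therefore
$$\ell(2s)\le(1+Cs^{p-1})\,\ell(s)+Cs^{1-p}F(s).$$
The numbers $x_j=2^{-j(1-p)}\ell(2^j)$ thus satisfy $x_{j+1}\le\varrho x_j+CF(2^j)$ for large $j$, with some $\varrho<1$. As $F$ is increasing, $x_j\le CF(2^j)$. Hence $\ell(s)\le Cs^{1-p}F(s)$, and
$$F'(s)\le Cs^{-1-(p-p')}F(s).$$
It follows that $F$ is bounded and $\ell(s)\le Cs^{1-p}$.

By Theorem 5.1(c), the variation of $N_2$ on a dyadic interval is now $O(s^{p'-p})$. Being integer-valued, $N_2$ is eventually constant. Since $\Theta$ is bounded, (12) shows that the monotone function $N_1$ is bounded above, so it too is eventually constant. Let $k$ be the final value of $N_2-N_1$. From (11) and (12),
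$$\int_s^{2s}|m_1(a)B_1-2\pi k|\,da\le C(s^{2p-1}+s^{p'})\,\ell(s)=o(s).\tag{13}$$
This forces $k\ge0$.

If $k=0$, then (13) gives $\ell(2s)\le(1+Cs^{p-1}+Cs^{p'-p})\ell(s)$. Iterating along powers of two shows that $\ell$ is bounded, which is false. So $k\ge1$, and (13) yields
$$\ell(2s)-\ell(s)\sim\frac{2\pi k}{c}\int_s^{2s}a^{-p}da.$$
Summing over the intervals $[2^{-j-1}s,2^{-j}s]$ gives $\ell(s)\sim2\pi k\,s^{1-p}/(c(1-p))$, which is (10). If neither Laplace transform had a zero, we would have $N_1=N_2=0$ and so $k=0$.

**Case 2: $\beta_1<1$.** Now $\rho_1$ and $\rho_2$ are bounded, so we can use the same radius $r=Cu$ in both models. Put
$$\tilde m_j(u)=m_j(A_j(u)),\qquad\delta(u)=\delta_1(A_1(u),r)+\delta_2(A_2(u),r).$$
By (1), there is a constant $H$ such that $A_j(u-H)\le A_j(u)-r$ and $A_j(u)+r\le A_j(u+H)$ for large $u$. Hence
$$\delta(u)\le Cu\sum_j\big(\tilde m_j(u-H)-\tilde m_j(u+H)\big).$$
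Integrating and using (3), we obtain
$$\int_U^\infty\delta(u)\frac{du}u\le C(\tilde m_1+\tilde m_2)(U-H)\le C\,\frac{\ell(U^2)}{U^2}.\tag{14}$$

Consider the eventually positive function
$$q(u)=\tilde m_1(u)A_1'(u)\big(\rho_1(u)-\rho_2(u)\big).$$
Where $\delta(u)<\log2$, inequality (8) gives $\tilde m_1A_1'=\tilde m_2A_2'+O(\delta)$. Therefore, by (7),
$$q=\tilde m_1B_1-\tilde m_2B_2+O(\delta)=2\pi(N_2-N_1)+O(\delta).\tag{15}$$
Let $g(x)=\operatorname{dist}(x,2\pi\mathbb Z)$. Since $g$ is bounded and continuous, for all large $u$ we have
$$g(q(u))\le C\delta(u).\tag{16}$$

We claim that $q$ converges. The factor $\tilde m_1$ is non-increasing. By (AS), $A_1''=O(1)$ and $(\rho_1-\rho_2)'=O(u^{b-2})$. Hence $q'\le Cq/u$. The function $\Phi(y)=\int_0^yg(x)\,dx/x$ is an increasing homeomorphism of $[0,\infty)$, and
$$\frac{d}{du}\Phi(q(u))=g(q)\frac{q'}q\le C\frac{\delta(u)}u.$$
The right-hand side is integrable by (14). A non-negative function whose derivative has an integrable upper bound has a finite limit. So $q$ converges, and by (14) and (16) its limit is $2\pi k$ for an integer $k\ge0$.

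If $k=0$, then eventually $q=g(q)\le C\delta$. Since $q\sim d\,u^{b-1}\frac{d}{du}\ell(A_1(u))$, integration over $[U,2U]$ and (14) give
$$\ell(A_1(2U))\le(1+CU^{-b})\,\ell(A_1(U)).$$
Again $\ell$ would be bounded. Hence $k\ge1$ and $\frac d{du}\ell(A_1(u))\sim2\pi k\,u^{1-b}/d$. Integration and (3) give (10).

Finally, if neither Laplace transform had a zero, then (15) and $\liminf\delta(u)=0$ would give $k=0$. ∎

**Corollary 5.3.** *Consider a model satisfying (AX), (AS) and (A1T), with skew index $\beta$ and Laplace exponent $\ell$. Let $\mathcal I$ be the set of skew indices of all such models with the same law of $Y_\Delta$.*

*(a) $\mathcal I$ has at most two elements.*

*(b) $\mathcal I=\{\beta\}$ unless $\ell(s)\asymp s^\kappa$ for some $0<\kappa\le1-\beta/2$.*

*(c) All those models whose Laplace transform has no zeros in $\operatorname{Re}z>0$ have the same skew index. This covers all infinitely divisible $\tau$.*

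*By Proposition 3.1, the corresponding statements hold for $\gamma$ within the union of (F1) and (F2), and also within (F3).*

*Proof.* Part (c) is contained in Theorem 5.2. By Lemma 4.2, all the models have Laplace exponents of the same order. So a second index forces $\ell(s)\asymp s^{1-b/2}$ with $\beta\le b<2$, which proves (b).

For (a), suppose that three of the models have indices $\beta_1>\beta_2>\beta_3$. The pairs $(1,3)$ and $(2,3)$ must give the same $b$. This is possible only if $b=1$ and $\beta_1<1$, and then $\ell(s)\asymp\sqrt s$.

The argument of Case 2 is symmetric in the two clocks, so we may use the third model in the definition of $q$. For $j=1,2$ we obtain integers $k_j\ne0$ with
$$\tilde m_3A_3'\,(\rho_j-\rho_3)\to2\pi k_j,\qquad \tilde m_3A_3'\,(\rho_j-\rho_3)=2\pi k_j+O(\delta),$$
where $\delta$ is now summed over the three models. In particular, $\tilde m_3A_3'$ has a positive limit. By (14), $\delta(u)=O(1/u)$ along some sequence $u\to\infty$. Along this sequence,
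$$k_2(\rho_1-\rho_3)-k_1(\rho_2-\rho_3)=O(1/u).$$
The left-hand side equals a constant plus $k_2\lambda_1u^{\beta_1-1}(1+o(1))$. Since $0<\beta_1<1$, this is a contradiction. ∎

## 6. Estimation of the Blumenthal–Getoor index

We estimate $\beta$, which gives $\gamma$ through Proposition 3.1. Whenever a formula below is undefined, the estimator is set to zero.

### 6.1. The first step: the characteristic function and the cut-off

Let $Z_k=Y_{k\Delta}-Y_{(k-1)\Delta}$, and put
$$\phi_n(u)=\frac1n\sum_{k=1}^ne^{iuZ_k},\qquad U_n=n^{1/20}\wedge\inf\{u>0:|\phi_n(u)|\le n^{-1/10}\}.$$
On $[0,U_n]$ write $-\log\phi_n=M_n+i\Theta_n$, using the continuous logarithm that vanishes at zero.

### 6.2. The second step: an estimator for irregular clocks

The first estimator compares the orders of growth of the argument and the log-modulus. With $\operatorname{osc}$ denoting maximum minus minimum, set
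$$e_n=\frac{\log\operatorname{osc}_{[\sqrt{U_n},U_n]}\Theta_n}{\log U_n},\qquad\kappa_n=\frac{\log\min_{[U_n/2,U_n]}M_n}{2\log U_n},$$
$$\tilde\beta_n=2-2\kappa_n+e_n+\min(e_n,0).$$

### 6.3. The third step: an estimator for regular clocks

The second estimator imitates (9). If $M_n(U_n)\le\log^2U_n$, let $\Theta_n^*$ be the principal value of $-\arg\phi_n$. Otherwise let $\Theta_n^*=\Theta_n$. Define
$$\rho_n(u)=\frac{\Theta_n^*(u)}{M_n(u)-M_n(u-1)},\qquad\hat\beta_n=1+\log_2\left|\frac{\rho_n(U_n)-\rho_n(U_n/2)}{\rho_n(U_n/2)-\rho_n(U_n/4)}\right|.$$
No parameter of the clock enters $\hat\beta_n$.

## 7. Properties of the estimators

**Lemma 7.1.** *Assume (AX), (A1T) and (A2T), and suppose that $\phi$ has no real zeros. Then $U_n\to\infty$ in probability, and*
$$\sup_{[0,U_n]}\big(|M_n-M|+|\Theta_n-\Theta|\big)=O_{\mathbb P}(n^{-3/20})=O_{\mathbb P}(U_n^{-3}).$$

*Proof.* Given the clock, the $Z_k$ are independent. For $j\ne k$, the covariance of $e^{iuZ_j}$ and $e^{iuZ_k}$ is therefore a covariance of bounded functions of two increments of the clock. By (A2T), $\mathbb E|\phi_n(u)-\phi(u)|^2\le C/n$.

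Take a grid of mesh $n^{-1/4}$ in $[0,n^{1/20}]$. It has $O(n^{3/10})$ points. By Chebyshev's inequality, $|\phi_n-\phi|\le n^{-1/4}$ on the grid with probability $1-O(n^{-1/5})$. Since $\mathbb E|Z_1|\le C(1+\mathbb E\tau)$, the Lipschitz constant of $\phi_n-\phi$ is $O_{\mathbb P}(1)$. Hence
$$\sup_{[0,n^{1/20}]}|\phi_n-\phi|=O_{\mathbb P}(n^{-1/4}).$$
On $[0,U_n]$ this gives $|\phi/\phi_n-1|=O_{\mathbb P}(n^{-3/20})$, and the bound on the logarithms follows. As $|\phi|$ is bounded away from zero on compact sets, $U_n\to\infty$. ∎

### 7.1. Properties of $\tilde\beta_n$

The next result allows arbitrary complex zeros of $L$ and does not require $\tau$ to have a density.

**Theorem 7.2.** *In addition to the assumptions of Lemma 7.1, let (AS) hold with $\beta>1$. Suppose that $m(s)=s^{\kappa-1+o(1)}$ for some $\kappa\in[0,1]$ with $\kappa\ne1-\beta/2$. Then $\tilde\beta_n\to\beta$ in probability.*

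*Proof.* We may assume that $B$ is eventually positive. Put $e=2\kappa+\beta-2$, so that $e\neq0$ and $e>-1$. We have $\ell(s)=s^{\kappa+o(1)}$, and Lemmas 4.2 and 7.1 give $\kappa_n\to\kappa$.

Apply Theorem 5.1 with $r\asymp u^\beta$. Then $m(A)B=u^{e+o(1)}$. Both $\delta$ and the variation of $N$ on $[u,2u]$ are at most $u^{e+o(1)}$. By (5), every interval $[v,2v]$ with large $v$ contains a set of positive measure on which $\delta=o(m(A)B)$. Call its points good.

If $e>0$, then $|\Theta(u)|\le u^{e+o(1)}$. Since $N$ is bounded below, $\Theta(u)\ge u^{e+o(1)}$ at good points. Taking a good point in $[U/2,U]$ and comparing it with $\sqrt U$, we find
$$\operatorname{osc}_{[\sqrt U,U]}\Theta=U^{e+o(1)}.$$

If $e<0$, then $N$ is eventually constant. We have $|\Theta-2\pi N|\le u^{e+o(1)}$, with a matching lower bound at good points. Taking a good point in $[\sqrt U,2\sqrt U]$ and comparing it with $U$, we find
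$$\operatorname{osc}_{[\sqrt U,U]}\Theta=U^{e/2+o(1)}.$$

In both cases the error in Lemma 7.1 is negligible. Hence $e_n+\min(e_n,0)\to e$, and $\tilde\beta_n\to2-2\kappa+e=\beta$. ∎

### 7.2. Properties of $\hat\beta_n$

We consider two kinds of clocks.

**(R1)** $L$ has no zeros in $\operatorname{Re}z\ge0$, and $\ell$ is regularly varying at infinity with index $\kappa\in(0,1]$.

**(R2)** $\mathbb P(\tau\le x)$ is regularly varying at zero with index $\alpha>0$.

**Theorem 7.3.** *In addition to the assumptions of Lemma 7.1, suppose that (AS) holds in the form*
$$\rho(u)=\bar\rho+\lambda u^{\beta-1}\big(1+O(u^{-\chi})\big),\qquad0<\chi\le\min(\beta,2-\beta).\tag{17}$$
*Under (R1) or (R2),*
$$\hat\beta_n-\beta=O_{\mathbb P}(U_n^{-\chi}).$$
*Under (R1), $U_n^2\asymp\ell^{-1}(\log n)$ with probability tending to one. Under (R2), $\log U_n/\log n\to1/(20\max(1,\alpha))$ in probability.*

*Proof.* Under (R1), $\ell=-\log L$ is holomorphic in the right half-plane and has non-negative real part. The functions $\zeta\mapsto\ell(s\zeta)/\ell(s)$ equal $1$ at $\zeta=1$, so they are locally uniformly bounded. By Vitali's theorem they converge locally uniformly to $\zeta^\kappa$.

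Under (R2), Karamata's theorem [8, Theorem 1.7.1′] shows that $L$ is regularly varying with index $-\alpha$. By (4) and Vitali's theorem, $L(s\zeta)/L(s)\to\zeta^{-\alpha}$ locally uniformly.

In both cases, $\ell$ is holomorphic on $|z-s|\le s/2$ for large $s$. Differentiating the limits twice, we find that $s\,m(s)$ is bounded away from zero and
$$\ell'(z)=m(s)\big(1+O(|z-s|/s)\big),\qquad|z-s|\le s/4.$$

Put $\varepsilon=u^{\max(\beta,1)-2}$. For $v\in[u-1,u]$, (1) and (AS) give $|\Psi(v)-A(u)|\le C\varepsilon A(u)$ and $A'(v)=A'(u)(1+O(1/u))$. With $\vartheta$ as in the proof of Theorem 5.1, it follows that
$$\vartheta(u)=\operatorname{Re}\int_0^{B(u)}\ell'(A(u)+iy)\,dy=m(A)B\,(1+O(\varepsilon)),$$
$$M(u)-M(u-1)=\operatorname{Re}\int_{u-1}^u\ell'(\Psi(v))\Psi'(v)\,dv=m(A)A'\,(1+O(\varepsilon)).$$
The second expression is at least $1/(Cu)$. The ratio of the two is $\rho(u)(1+O(\varepsilon))$, and $\rho(u)\varepsilon=O(u^{\beta-1-\chi})$ by the restriction on $\chi$.

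Under (R1), $\Theta=\vartheta$ and $M(u)\sim\ell(A(u))$ grows like a power. Hence $\Theta_n^*=\Theta_n$ with probability tending to one. Under (R2), $M(u)\sim2\alpha\log u$, so the principal value is selected with probability tending to one. In that case $\vartheta(u)\to0$, so $\vartheta$ is the principal value of $-\arg\phi$ for large $u$.

In both cases, Lemma 7.1 gives $\Theta_n^*-\vartheta=O_{\mathbb P}(U_n^{-3})$ on $[U_n/4,U_n]$. The resulting sampling error in $\rho_n$ is $O_{\mathbb P}(U_n^{-2}(1+|\rho|))=O_{\mathbb P}(U_n^{-1})$. Since $\beta-1-\chi\ge-1$, we obtain
$$\rho_n(u)=\bar\rho+\lambda u^{\beta-1}+O_{\mathbb P}(U_n^{\beta-1-\chi}),\qquad u\in[U_n/4,U_n].$$
The quotient in the definition of $\hat\beta_n$ is therefore $2^{\beta-1}(1+O_{\mathbb P}(U_n^{-\chi}))$.

Finally, $M(U_n)\le\frac1{10}\log n+o_{\mathbb P}(1)$, with equality unless $U_n=n^{1/20}$. The statements about $U_n$ follow from the asymptotics of $M$ found above. ∎

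### 7.3. Optimality

Fix $\chi>0$, $1+\chi<\gamma_-<\gamma_+\le2-\chi$ and a sufficiently large $K$. Let $\mathcal L$ consist of the processes in (F1) with $\gamma\in[\gamma_-,\gamma_+]$ that satisfy
$$K^{-1}\le\sigma\le K,\qquad c_\pm\le K,\qquad|c_+-c_-|\ge K^{-1},\qquad|\mathbb EX_1|+\int_{|x|>1}|x|\,\nu(dx)\le K,$$
$$|\nu_\pm(x)-c_\pm x^{-\gamma}|\le Kx^{\chi-\gamma}\qquad(0<x\le1).$$

**Theorem 7.4.** *Fix a clock satisfying (A1T), and put $r_n=\big(\ell^{-1}(2\log n)\big)^{-\chi/2}$.*

*(a) If (A2T) and (R1) hold, then $\hat\beta_n-\gamma=O_{\mathbb P}(r_n)$ uniformly over $\mathcal L$.*

*(b) There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat\gamma}\ \sup_{\mathcal L}\ \mathbb P\big(|\hat\gamma-\gamma|\ge c\,r_n\big)\ge\tfrac12,$$
*even if the estimators $\hat\gamma$ may use the whole path of $\mathcal T$ in addition to $Z_1,\dots,Z_n$.*

*Proof.* (a) Uniformly over $\mathcal L$ we have $\Psi'(u)=\sigma^2u+O(u^{\gamma-1})$. The second bound in (1) is also uniform, and (2) holds with remainder $O(u^{\gamma-\chi})$. So (17) holds uniformly, with $\bar\rho=0$ and with $|\lambda|$ bounded away from zero and infinity.

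Moreover, $|\Psi(u)|\le C(1+u^2)$ uniformly. Since $L$ is continuous and has no zeros in the closed half-plane, $|\phi|$ is bounded away from zero on compact sets, uniformly over $\mathcal L$. All bounds in the proofs of Lemma 7.1 and Theorem 7.3 are thus uniform. Regular variation gives $\ell^{-1}(2\log n)\asymp\ell^{-1}(\log n)$.

(b) As in [2], we use two exponents that agree at low frequencies. Let $g=\gamma_-$, $U^2=2\ell^{-1}(2\log n)$ and $\varepsilon=c_0U^{-\chi}$. Fix $w$ with $0<\arg w<\pi(1-\gamma_+/2)$, and a smooth function $\zeta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
$$\Psi_0(u)=u^2+u^{g-\chi}+wu^g,\qquad\Psi_1(u)=u^2+u^{g-\chi}+wU^{-\varepsilon}u^{g+\varepsilon}+R(u),$$
$$R(u)=wu^g\big(1-(u/U)^\varepsilon\big)\zeta(u/U).$$
Then $\Psi_0=\Psi_1$ on $[0,U]$.

For $0<t\le2$ we have $|1-t^\varepsilon|\le C\varepsilon t^{-\chi}$, and $|t^j\partial_t^jt^\varepsilon|\le C\varepsilon$ for $1\le j\le4$. Hence $|R^{(j)}(u)|\le Cc_0u^{g-\chi-j}$ for $0\le j\le4$. By Lemma 4.3, for small $c_0$ the signed density associated with $R$ is dominated by the Lévy density of the symmetric stable exponent $u^{g-\chi}$. So $\Psi_1$ is a Lévy exponent. By (6) and $U^{-\varepsilon}\to1$, both processes belong to $\mathcal L$ for large $n$, with indices $g$ and $g+\varepsilon$.

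Let $f_t$ be the difference of their densities at time $t$. Its Fourier transform vanishes on $[-U,U]$, and elsewhere satisfies $|\hat f_t|\le2e^{-tu^2}$ and $|\hat f_t'|\le Ct|u|e^{-tu^2}$. Carlson's inequality $\|f\|_1^2\le C\|f\|_2\|xf\|_2$ [9] and Plancherel's theorem give
$$\|f_t\|_1\le Ce^{-tU^2/2}.$$
Given the clock, the increments are independent. The total variation distance between the two joint laws of $(\mathcal T,Z_1,\dots,Z_n)$ is therefore at most $CnL(U^2/2)=C/n$. Every estimator then has an error of at least $\varepsilon/2$, with probability at least $\frac12-C/n$, under one of the two laws. ∎

## 8. Examples

### 8.1. Standard time changes

For the clocks of [15] with $f(0)>0$, we have $\mathbb P(\tau\le x)\sim f(0)x^\alpha/\alpha$ and $\ell(s)\sim\alpha\log s$. By Corollary 5.3(b), the skew index is identified against all competing clocks. Condition (R2) holds, so Theorem 7.3 gives a polynomial rate under its remaining assumptions. It needs neither smoothness of $f$ nor knowledge of $f(0)$ and $\sigma$. We do not claim that the exponent of this rate is optimal.

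If $\tau$ is bounded away from zero, then $\ell(s)\asymp s$, and the skew index is again identified against all competing clocks.

For the integrated stationary Cox–Ingersoll–Ross process used in [10], $\tau$ is infinitely divisible and $\ell(s)\sim c\sqrt s$. Every skew index $\beta>1$ is identified against all competing clocks, and every skew index is identified among infinitely divisible clocks. The minimax rate over $\mathcal L$ is $(\log n)^{-\chi}$.

### 8.2. An example of resonance

The construction below uses the fact that the winding of a characteristic function around zero contributes an odd term to its Lévy–Khintchine representation. This effect is known for quasi-infinitely divisible laws; see Berger [7].

**Theorem 8.1.** *For any $1<\gamma_2<\gamma_1<2$ there are two processes in (F1), with indices $\gamma_1$ and $\gamma_2$, and two clocks satisfying (A1T) and (A2T), such that the sequences $(Y_{k\Delta})_{k\ge0}$ have the same law in the two models.*

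*Proof.* Put $\kappa=1-\gamma_1/2$. Let $\Psi_2(u)=u^2+wu^{\gamma_2}$ with $0<\arg w<\pi(1-\gamma_2/2)$, and let $z(u)=1+\Psi_2(u)$. For $u>0$, the modulus $|z|$ is strictly increasing and $0<\arg z<\pi/2$.

*Step 1: a Laplace transform that winds once along $\Psi_2$.* For a large $u_*$, define $J=2\pi/\arg z(u_*)>4$, and define $\varepsilon\in(0,1)$ by $\varepsilon/(1-\varepsilon)=|z(u_*)|^{-J}$. The function
$$L_0(s)=\varepsilon+(1-\varepsilon)(1+s)^{-J}$$
is the Laplace transform of a mixture of an atom at zero and a gamma law. We have
$$L_0(\Psi_2(u))=\varepsilon(1+v(u)),\qquad v(u)=\big(z(u)/|z(u_*)|\big)^{-J}.$$
Here $|v|>1$ before $u_*$ and $|v|<1$ after it. Also $v(u_*)=1$, and $\arg v$ moves from $0$ to $-2\pi$ on $[0,u_*]$. So $1+v$ never vanishes.

Let $\Lambda=-\log L_0(\Psi_2)$ be the continuous determination with $\Lambda(0)=0$. Write $1+v=v(1+1/v)$ on $[0,u_*]$, and use the principal logarithm of $1+v$ afterwards. This gives
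$$\Lambda(u)=\Lambda_\infty+O(u^{-8}),\qquad\Lambda_\infty=\log(1/\varepsilon)+2\pi i.$$
Since $\log(1/\varepsilon)\ge4\log|z(u_*)|$, we can fix $u_*$ so that $0<\arg\Lambda_\infty<\pi\kappa$. By (6), $\kappa^{-1}\Lambda_\infty u^{\gamma_1}$ is then a stable exponent with $c_+>c_->0$.

*Step 2: the two models.* For small $\eta>0$ put
$$L_1(s)=\exp\Big\{-\frac{(1+s)^\kappa-1}\eta\Big\},\qquad L_2=L_1L_0,\qquad\Psi_1=z\,(1+\eta\Lambda z^{-\kappa})^{1/\kappa}-1.$$
Both $L_1$ and $L_2$ are Laplace transforms of positive variables with exponential moments. Since $\Lambda z^{-\kappa}$ is bounded, for small $\eta$ we have $(1+\Psi_1)^\kappa=z^\kappa+\eta\Lambda$. Consequently,
$$L_1(\Psi_1)=L_1(\Psi_2)e^{-\Lambda}=L_2(\Psi_2).\tag{18}$$

*Step 3: $\Psi_1$ is a Lévy exponent in (F1).* Write
$$\Psi_1=\Psi_2+\eta\kappa^{-1}\Lambda_\infty u^{\gamma_1}+\eta R.$$
Taylor's formula gives
$$\Psi_1-\Psi_2=\eta\kappa^{-1}\Lambda z^{1-\kappa}+O\big(\eta^2|\Lambda|^2|z|^{1-2\kappa}\big).$$
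Near zero, $\Lambda=O(|u|^{\gamma_2})$. At infinity, $z^{1-\kappa}=u^{\gamma_1}(1+O(|u|^{\gamma_2-2}))$. Hence, uniformly in small $\eta$,
$$|R(u)|\le C(|u|^{\gamma_2}+|u|^{\gamma_3}),\qquad\gamma_3=\max(\gamma_2,2\gamma_1-2)<\gamma_1.$$

The function $L_0(\Psi_2)$ extends holomorphically to a thin sector around $(0,\infty)$. It has non-zero limits at $0$ and $\infty$ there and no zeros on the axis, so it has no zeros in the sector if the sector is thin enough. The bound on $R$ holds throughout this sector, which does not depend on $\eta$. Cauchy's estimates and Lemma 4.3 now associate with $R$ a real density $f$ such that
$$|f(x)|\le C(|x|^{-1-\gamma_2}+|x|^{-1-\gamma_3}),$$
with $C$ independent of $\eta$.

Let $f_2$ and $f_*$ be the Lévy densities of $\Psi_2$ and $\kappa^{-1}\Lambda_\infty u^{\gamma_1}$. Since $\gamma_3<\gamma_1$, we have $|f|\le f_*$ on some fixed punctured neighbourhood of zero. Outside it, $\eta|f|\le f_2$ for small $\eta$. So $f_2+\eta f_*+\eta f\ge0$. Thus $\Psi_1$ is a Lévy exponent, and its process lies in (F1) with index $\gamma_1$.

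*Step 4: the clocks.* In model $j$, take independent variables $\tau_0,\tau_1,\dots$ with Laplace transform $L_j$, and an independent $V$ uniform on $(0,\Delta)$. The process
$$\mathcal T(s)=\sum_{k\ge0}\tau_k\mathbf 1\{V+k\Delta\le s\}$$
satisfies (A1T) and (A2T). The observed increments are independent and identically distributed, and by (18) they have the same law in both models. ∎

In this example (10) holds with $k=1$. The first clock is infinitely divisible, so Corollary 5.3(c) needs both competing Laplace transforms to be free of zeros.

## 9. Conclusion

For a Lévy process with a Brownian component and finite mean, the asymmetry condition (AS) can replace all regularity assumptions on an independent time change. The law of one increment leaves at most two possible values of the skew index, and only one unless the resonance (10) occurs. The resonance is real, and it is caused by complex zeros of the Laplace transform of a clock. For clocks satisfying (A2T) and (R1), not knowing the clock costs nothing in the minimax rate over $\mathcal L$. The boundary case $\beta=1$, processes without a Brownian component and clocks that depend on $X$ are not covered.
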